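\documentclass[11pt,oneside]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[a4paper]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\allowdisplaybreaks
\title{A Local Characterization Theorem for Pseudo-Variograms}
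\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A matrix-valued function on $\RR^d$ whose diagonal vanishes at the origin is a pseudo-variogram exactly when it is conditionally negative definite. We determine what remains of this characterization when the function is bounded and the condition is imposed only on points in a ball of radius $R$. In this case there is a stationary Gaussian random field on the whole space whose pseudo-variogram matches the function on the lags of length at most $r$ with relative uniform error $O((r/R)^2)$, for all $r\le R$ at once. The constant depends only on the dimension and on the number of components. The exponent two is optimal whenever both are at least two. The proof rests on an inequality of Fefferman-Phong type for matrices, in which one component gains twice as many orders as the others.
\end{abstract}

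\section{Introduction}

The dependence within an $m$-variate random field $Z=(Z_1,\dots,Z_m)^\top$ on $\RR^d$ can be described by its pseudo-variogram \cite{myers},
\[
\gamma_{ij}(h)=\tfrac12\Var\bigl(Z_i(x+h)-Z_j(x)\bigr),\qquad i,j=1,\dots,m,
\]
provided that these variances are finite and the same for all $x$. D\"orr and Schlather \cite[Theorem 2.2]{ds} identified the functions that arise in this way. They are the conditionally negative definite functions with $\gamma_{ii}(0)=0$, and each of them belongs to a Gaussian field. This criterion and its Schoenberg-type counterpart, for which see also \cite{gp}, underlie a range of multivariate covariance models \cite{ds2}. More recent characterizations deal with fields whose values are restricted to a given set \cite{el,elmm}.

The criterion involves point configurations of arbitrary diameter, whereas a model is fitted and checked on a bounded window. Conditional negative definiteness on the window yields a field on that window \cite{bcr}. It leaves open whether the model is compatible with any pseudo-variogram on $\RR^d$. For continuous univariate covariance functions, this is the classical extension problem. Extensions exist on the line \cite{krein} and for isotropic functions on balls \cite{rudin70}, but not in general \cite{rudin63}. One therefore has to ask how far a locally valid model can be from the globally valid ones.

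For a covariance function that is valid on a ball of radius $R$, smooth tapering gives an error of order $(r/R)^2$, relative to the variance, at lags up to $r$. By duality, estimates of this kind correspond to convergence rates for sums of squares, where the quadratic rate is known for scalar and for matrix polynomials \cite{ff,br,bach}. Zhao and Gan \cite[Section 10.4]{zg} recently obtained the sharp fourth-order rate for scalar trigonometric polynomials. Neither result settles the question for pseudo-variograms, whose values at small lags do not control the variance. Tapering $\exp(-t\gamma_{ij})$ and optimizing over $t$ gives only the order $r/R$, and the fourth-order rate is false for matrix-valued covariance functions, see Remark \ref{rem:choi}.

In this article we show that the correct order for bounded functions is $(r/R)^2$ when $d,m\ge2$. Section \ref{sec:local} contains the upper bound, which holds for all $d$ and $m$, needs neither continuity nor measurability, and returns the theorem of D\"orr and Schlather as $R\to\infty$. The main ingredient is an estimate for covariance functions that is of fourth order in one component and of second order in the others. It is proved in Section \ref{sec:fp}. Section \ref{sec:optimal} provides the lower bounds.

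\section{Conditional negative definiteness on a ball}\label{sec:local}

We write $B_R$ for the open ball of radius $R$ around $0\in\RR^d$, and $\one=(1,\dots,1)^\top$. Unless stated otherwise, $K$ denotes a constant which depends only on $d$ and $m$ and may change from line to line. For a matrix-valued function $\gamma$, let
\[
\|\gamma\|_r=\sup_{|h|\le r}\max_{i,j}|\gamma_{ij}(h)|,\qquad r\ge0 .
\]
The following notion is \cite[Definition 2.1]{ds} with the points confined to a ball.

\begin{definition}
Let $\gamma:B_{2R}\to\RR^{m\times m}$ satisfy $\gamma(-h)=\gamma(h)^\top$. We call $\gamma$ conditionally negative definite on $B_R$ if
\[
\sum_{k,l=1}^n a_k^\top\gamma(x_k-x_l)a_l\le0
\]
for all $x_1,\dots,x_n\in B_R$ and $a_1,\dots,a_n\in\RR^m$ with $\one^\top\sum_k a_k=0$. We call it positive definite on $B_R$ if the sum is non-negative for all such points and all $a_1,\dots,a_n\in\RR^m$.
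\end{definition}

The restriction of a pseudo-variogram has the first property. Our main result is a quantitative converse.

\begin{theorem}\label{thm:main}
Let $\gamma:B_{2R}\to\RR^{m\times m}$ be bounded and conditionally negative definite on $B_R$, with $\gamma_{ii}(0)=0$, $i=1,\dots,m$. Then there is a centred stationary Gaussian random field on $\RR^d$ whose pseudo-variogram $\gamma'$ satisfies
\begin{equation}\label{eq:main}
|\gamma'_{ij}(h)-\gamma_{ij}(h)|\le K\left(\|\gamma\|_R\frac{|h|^4}{R^4}+\|\gamma\|_0\frac{|h|^2}{R^2}\right),\qquad h\in B_{2R},
\end{equation}
for all $i,j$. In particular, $\gamma'(0)=\gamma(0)$ and
\begin{equation}\label{eq:rel}
\|\gamma'-\gamma\|_r\le K\left(\frac rR\right)^2\|\gamma\|_r\qquad\text{for all } r\in(0,R].
\end{equation}
If $\gamma$ is continuous, then so is $\gamma'$.
\end{theorem}

The differences $Z_i-Z_1$ have a variance of order $\|\gamma\|_0$, which can be much smaller than the variability of $Z_1$ across the window. The next theorem is designed to exploit this disparity. Its proof is given in Section \ref{sec:fp}.

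\begin{theorem}\label{thm:cov}
Let $C:B_{2R}\to\RR^{m\times m}$ be positive definite on $B_R$. Put $\sigma_1^2=C_{11}(0)$ and $\sigma_2^2=\max_{i\ge2}C_{ii}(0)$, with $\sigma_2=0$ if $m=1$. Then there is a positive definite function $C'$ on $\RR^d$ such that, for all $i,j$,
\[
|C'_{ij}(h)-C_{ij}(h)|\le K\left(\sigma_1^2\frac{|h|^4}{R^4}+\sigma_2^2\frac{|h|^2}{R^2}\right),\qquad h\in B_{2R}.
\]
\end{theorem}

For $m=1$, this is a continuum counterpart of the upper bound of Zhao and Gan \cite{zg}. The new content lies in the case $m\ge2$.

To deduce Theorem \ref{thm:main}, we construct an approximate version of a locally equivalent stationary covariance function, cf.\ \cite{gss}. We split off the smooth part of the field and pass it through a cosine with random phase, a device that is also used in \cite[Theorem 4.1]{ds}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The case $\|\gamma\|_R=0$ is trivial, so we rescale to $R=2$ and $\|\gamma\|_R=1$. The kernel $\gamma_{i1}(x)+\gamma_{j1}(y)-\gamma_{ij}(x-y)$ is positive definite on $B_2\times\{1,\dots,m\}$ \cite[Lemma 3.2.1]{bcr}. It is thus the covariance of a centred Gaussian field $Z$ on $B_2$, which has pseudo-variogram $\gamma$ and satisfies $\Var Z_1(x)\le2$. By polarization, the covariance of two differences of values of $Z$ is unchanged under a joint translation within the ball. The triangle inequality along a segment gives
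\begin{equation}\label{eq:growth}
\|\gamma\|_R\le\lceil R/r\rceil^2\|\gamma\|_r,\quad 0<r\le R,\qquad\text{and}\qquad 0\le\gamma_{ij}\le4\ \text{ on }B_4 .
\end{equation}
Hence \eqref{eq:rel} follows from \eqref{eq:main}.

To avoid measurability assumptions, we define in this proof $\int f(u)\,du$, for bounded $f$ with bounded support, as the value of a fixed translation invariant mean on the function $y\mapsto\sum_{k\in\ZZ^d}f(y+k)$. This integral is linear, positive and translation invariant, and it is the usual one for continuous $f$. Integrals of Hilbert space valued functions are understood weakly.

Fix a smooth probability density $\phi$ with support in $B_1$. For $x\in B_1$, put
\[
\bar Z_i(x)=\int\phi(u)Z_i(x+u)\,du,\qquad W_i^u(x)=Z_i(x+u)-\bar Z_i(x).
\]
Since $W_i^u(x)$ is an average of differences, the positive definite kernel
\[
\int\phi(u)\Cov\bigl(W_i^u(x),W_j^u(y)\bigr)\,du
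\]
depends only on $x-y$. Let $W$ be a centred Gaussian field on $B_1$ with this covariance, independent of $Z$. Then $\Var W_1(x)\le2$. Apply the identity $\int\phi\|a\|^2=\|\bar a\|^2+\int\phi\|a-\bar a\|^2$, where $\bar a=\int\phi a$, to $a(u)=Z_i(x+u)-Z_j(y+u)$. It shows that $\bar Z+W$ has pseudo-variogram $\gamma$ on $B_1$. In particular, $\bar Z$ has a pseudo-variogram $\bar\gamma\le\gamma$. Moreover, $\bar\gamma_{11}(h)\le K|h|^2$, because
\[
\bar Z_1(x)-\bar Z_1(y)=\int\bigl(\phi(u-x)-\phi(u-y)\bigr)Z_1(u)\,du .
\]

Let $Y_i=\bar Z_i-\bar Z_1$, let $\Theta$ be uniform on $[0,2\pi]$ and independent of $Z$ and $W$, and define
\[
X_i(x)=\sqrt2\,\operatorname{Re}\Bigl[\bigl(1+\ii Y_i(x)\bigr)e^{\ii(\bar Z_1(x)+\Theta)}\Bigr].
\]
For $x,y\in B_1$ and $h=x-y$, abbreviate $G=\bar Z_1(x)-\bar Z_1(y)$, $g=\bar\gamma_{11}(h)$, and
\[
\alpha=\Cov(Y_i(x),G),\qquad \beta=\Cov(Y_j(y),G),\qquad c=\Cov(Y_i(x),Y_j(y)).
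\]
These numbers depend on $x,y$ only through $h$, with $|\alpha|,|\beta|\le2(\|\gamma\|_0\,g)^{1/2}$ and $|c|\le2\|\gamma\|_0$. Gaussian integration by parts yields
\[
\EE X_i(x)X_j(y)=e^{-g}(1-\alpha+\beta+c-\alpha\beta).
\]
Thus $X$ is second-order stationary on $B_1$. We compare its pseudo-variogram $\gamma^X$ with $\bar\gamma_{ij}(h)=\frac12\Var(G+Y_i(x)-Y_j(y))$ and obtain
\[
\gamma^X_{ij}(h)-\bar\gamma_{ij}(h)=(1-e^{-g}-g)+(1-e^{-g})(\beta-\alpha+c)+e^{-g}\alpha\beta .
\]
The modulus of this expression is at most $K(g^2+\|\gamma\|_0\,g)\le K(|h|^4+\|\gamma\|_0|h|^2)$.

Consequently, $V=X+W$ is second-order stationary on $B_1$, and its pseudo-variogram differs from $\gamma$ by at most the same amount. Further, $\Var V_1(x)\le3$ and $\Var(V_i(x)-V_1(x))=2\gamma_{i1}(0)$. Apply Theorem \ref{thm:cov} on $B_1$ to the covariance function of $(V_1,V_2-V_1,\dots,V_m-V_1)$. Take a centred Gaussian field on $\RR^d$ with the resulting covariance function, and add its first component to the others. The pseudo-variogram $\gamma'$ of this field satisfies \eqref{eq:main} for $|h|<2$. For $2\le|h|<4$, the inequality holds since the entries of $\gamma$ and $\gamma'$ are bounded by $K$. Finally, if $\gamma$ is continuous, then each $\gamma'_{ii}$ is continuous at $0$ by \eqref{eq:main}, so the field is mean square continuous.
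\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains the sufficiency part of \cite[Theorem 2.2]{ds} as a limiting case. Let $\gamma$ be conditionally negative definite on $\RR^d$ with $\gamma_{ii}(0)=0$. By \cite[Theorem 3.2]{ds}, the bounded functions $((1-e^{-t\gamma_{ij}})/t)_{i,j}$ have the same properties. Letting $R\to\infty$ in \eqref{eq:main} and then $t\to0$ exhibits $\gamma$ as an iterated pointwise limit of pseudo-variograms of Gaussian fields. This class is closed under pointwise limits, since the covariances of the variables $Z_i(x)-Z_1(0)$ converge.
\end{remark}

\section{A Fefferman-Phong-type inequality}\label{sec:fp}

Theorem \ref{thm:cov} is dual to a lower bound for positive semi-definite trigonometric matrix polynomials. In the scalar case, the gain of four orders parallels the inequality of Fefferman and Phong \cite{fp}, which fails for systems \cite{brum}. We use the square kernel method of \cite{ff,br} together with local Taylor models, as Zhao and Gan \cite{zg} do in the scalar case. The difficulty for $m\ge2$ is that the entries of the local model have different degrees and arbitrarily large lower-order coefficients. Lemmas \ref{lem:compare} and \ref{lem:local} deal with this.

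Let $\jp x^2=1+|x|^2$. A real polynomial $F$ on $\RR^d\times\CC^{m-1}$ is called Hermitian if
\[
F(x,v)=\binom1v^{\!*}T(x)\binom1v
\]
for a Hermitian matrix polynomial $T$, which is then unique. We write $F\succeq0$ if $T$ is a finite sum of terms $g(x)g(x)^*$ with complex polynomial vectors $g$. This property is preserved by sums, by translations in $x$, and by multiplication with squares of real polynomials in $x$.

We also use the real vector space $U=\RR\times\RR^d\times\CC^{m-1}$, with elements $u=(t,y,v)=(w,v)$, and the seminorms $N_1(u)=|w|$ and $N_2(u)=|u|$. A real quadratic form $Q$ on $U$ is called Hermitian if $v\mapsto Q(0,v)$ is a Hermitian form. We identify it with the Hermitian polynomial $Q(1,x,v)$. If such a form is non-negative, completing the square gives $Q(w,v)=\tilde Q(w)+|A^{1/2}(v+Bw)|^2$ with a non-negative form $\tilde Q$, a positive semi-definite matrix $A$ and a real-linear map $B$. Hence,
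\begin{equation}\label{eq:quad}
Q\ge0\ \text{ on }U\quad\Longrightarrow\quad Q\succeq0
\end{equation}
for Hermitian quadratic forms. Finally, put
\[
\Omega(x,v)=\jp x^2\bigl(\jp x^2+|v|^2\bigr),\qquad D(x)=\diag\bigl(\jp x^4,\jp x^2,\dots,\jp x^2\bigr),
\]
so that $D$ is the matrix of $\Omega$. We call a Hermitian polynomial $F$, and also its matrix, \emph{admissible} if $F\ge\Omega$ and $F-3\Omega$ has total degree at most three. All estimates below are uniform over this unbounded set of polynomials.

We begin with an elementary factorization. A seminorm is called Euclidean if its square is a quadratic form.

\begin{lemma}\label{lem:factor}
Let $N$ be a Euclidean norm and $N'$ a Euclidean seminorm on $\RR^n$, and let $a,b\ge1$. Let $p$ be a homogeneous polynomial of degree $a+b$ with $|p|\le N^aN'^b$. Then $p$ is a sum of at most $K$ terms $\theta\lambda_1\cdots\lambda_a\mu_1\cdots\mu_b$, with $|\theta|\le K$ and linear forms $|\lambda_i|\le N$, $|\mu_i|\le N'$. Here, $K$ depends only on $n,a,b$.
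\end{lemma}

\begin{proof}
Choose coordinates with $N^2=\sum z_i^2$ and $N'^2=\sum s_i^2z_i^2$, where $s_1\ge\dots\ge s_n\ge0$. Let $c$ be the coefficient of $z_{i_1}\cdots z_{i_{a+b}}$, $i_1\le\dots\le i_{a+b}$, and let $s>s_{i_b}$. On the box $|z_i|\le s/\max(s,s_i)$ we have $|p|\le Ks^b$. Rescaling the box to the unit cube gives $|c|\le K\prod_{j\le b}\max(s,s_{i_j})$. Letting $s\downarrow s_{i_b}$, we get $|c|\le Ks_{i_1}\cdots s_{i_b}$. Now take $\mu_j=s_{i_j}z_{i_j}$ and $\lambda_j=z_{i_{b+j}}$.
\end{proof}

The next lemma shows that a single quadratic form accounts for the size of an admissible polynomial, up to $\Omega$.

\begin{lemma}\label{lem:compare}
For every admissible $F$ there is a positive definite Hermitian quadratic form $H$ with $H\le F\le K(H+\Omega)$ on $\RR^d\times\CC^{m-1}$.
\end{lemma}

\begin{proof}
For $u=(t,y,v)$ with $t\ne0$, put
\[
\psi(u)=|t|\,F(y/t,v/t)^{1/2},\qquad\rho(u)=N_1(u)/|t|,\qquad\omega(u)=\rho(u)N_2(u).
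\]
Then $N_2\le\omega\le\psi$. The function $f=t^2\psi^2$ extends to a non-negative quartic form on $U$, which equals $3N_1^2N_2^2$ on $\{t=0\}$. We claim that
\begin{equation}\label{eq:triangle}
\psi(u_0)\le K_n\Bigl(\omega(u_0)+\sum_{j=1}^n\psi(u_j)\Bigr)\qquad\text{if }u_0+\dots+u_n=0\text{ and all }t_j\neq0,
\end{equation}
with $K_n$ depending only on $n$.

Let first $n\le3$. The span $E$ of the $u_j$ has dimension at most three. By Hilbert's theorem \cite{hilbert}, a non-negative quartic form in at most three variables is a sum of three squares, so $f=g_1^2+g_2^2+g_3^2$ on $E$ with quadratic forms $g_i$. On $E\cap\{t=0\}$ we have $|g_i|\le\sqrt3N_1N_2$. Apply Lemma \ref{lem:factor} on this subspace and extend the linear factors to $E$ by the Hahn-Banach theorem. This gives $g_i=t\ell_i+q_i$ on $E$, with linear forms $\ell_i$ and $|q_i|\le KN_1N_2$. Thus $\bigl|\psi-|\ell|\bigr|\le K\omega$ for $\ell=(\ell_1,\ell_2,\ell_3)$, and \eqref{eq:triangle} follows from the triangle inequality for $|\ell|$ and $\omega\le\psi$.

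For $n\ge4$ we use induction. Normalize the bracket in \eqref{eq:triangle} to one, so that $N_2(u_j)\le1/\rho_j$ for all $j\ge0$, where $\rho_j=\rho(u_j)$. Choose an index $i$ with maximal $\rho_i$. Among the other indices, let $j$ and $l$ be those with the largest and the second largest value of $N_1$. As the vectors sum to zero, $N_1(u_i)\le nN_1(u_j)$. We look for a sum $p$ of two or three of the vectors with $t(p)\ne0$ and $\omega(p)\le 4n(n+1)$.

If $|t_i|\le|t_j|/2$, take $p=u_i+u_j$. Then $|t(p)|\ge|t_j|/2$, $N_1(p)\le(n+1)\rho_j|t_j|$ and $N_2(p)\le2/\rho_j$, as required. Otherwise, $\rho_l\le\rho_i\le2n\rho_j$. Both $u_i+u_j$ and $u_i+u_j+u_l$ then satisfy $N_2\le(2n+2)/\rho_l$. They also satisfy $N_1\le n\rho_l|t_l|$, since each is the negative of the sum of the remaining vectors. One of them has $|t|\ge|t_l|/2$, and we take this one as $p$.

Let $I$ be the set of indices used in $p$. The relations $-p+\sum_{k\in I}u_k=0$ and $p+\sum_{k\notin I}u_k=0$ have at most $n$ terms each. By the induction hypothesis, the one without $u_0$ bounds $\psi(p)$, and then the other one bounds $\psi(u_0)$. This proves \eqref{eq:triangle}.

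Now let $\bar\psi(u)$ be the infimum of $\sum_j\psi(u_j)$ over all finite decompositions $u=\sum_ju_j$ with $t_j\ne0$. This is a norm on $U$ with $\bar\psi\ge N_2$. By Carath\'eodory's theorem, $\dim U+1$ terms suffice, so \eqref{eq:triangle} gives
\begin{equation}\label{eq:envelope}
\bar\psi\le\psi\le K(\bar\psi+\omega)\qquad\text{on }\{t\ne0\}.
\end{equation}
By John's theorem \cite{john}, $\bar\psi^2$ is comparable, up to factors $K$, with a positive definite quadratic form $H'$. Write $H'(w,v)=\tilde H(w)+H'(0,v+Bw)$. Let $A$ be the lower right $(m-1)\times(m-1)$ block of the matrix of $F$ at $x=0$. For $u=(t,0,v)$ we have $\omega(u)=N_2(u)\le\bar\psi(u)$, and $\psi(u)^2\to v^*Av$ as $t\to0$. So \eqref{eq:envelope} shows that $H'(0,v)$ is comparable with $v^*Av$. The Hermitian form $\tilde H(w)+(v+Bw)^*A(v+Bw)$ is therefore comparable with $\bar\psi^2$. By \eqref{eq:envelope} at $t=1$, a suitable multiple of it can serve as $H$.
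\end{proof}

Pointwise comparability with a quadratic form can be turned into a sum of squares, at the price of a term that vanishes at $x=0$.

\begin{lemma}\label{lem:local}
Let $F$ be a Hermitian polynomial of total degree at most four and $H$ a positive definite Hermitian quadratic form. Assume that $F\ge H$ for $|x|\le1$ and that $|F|\le M\jp x^2H$ everywhere. Then
\[
F-\bigl(\tfrac14-K_1|x|^2\bigr)H\succeq0
\]
with a constant $K_1>0$ depending only on $d,m,M$.
\end{lemma}

\begin{proof}
In this proof, constants may depend on $M$. The quartic form $t^4F(y/t,v/t)$ is bounded in modulus by $MN_1^2H$. By Lemma \ref{lem:factor},
\[
F=\sum_{|\alpha|\le2}x^\alpha Q_\alpha
\]
with real quadratic forms $|Q_\alpha|\le KH$ on $U$. The part of $F$ that is quadratic in $v$ equals $\sum_\alpha x^\alpha Q_\alpha(0,v)$, so every $Q_\alpha$ is Hermitian. For real polynomials $a,b$ in $x$, \eqref{eq:quad} gives
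\[
K(a^2+b^2)H\pm2abQ_\alpha=\tfrac12(a\pm b)^2(KH+Q_\alpha)+\tfrac12(a\mp b)^2(KH-Q_\alpha)\succeq0 .
\]
We use this with $(a,b)=(x_i,x_j)$ and with $(a,b)=(\delta,x_i/\delta)$ for small $\delta$, and get
\begin{equation}\label{eq:freeze}
\bigl(\tfrac18+K|x|^2\bigr)H\pm(F-Q_0)\succeq0 .
\end{equation}
In particular, $Q_0\ge\frac34H$ on the cone $\Gamma=\{u:t\neq0,\ |y|\le r_0|t|\}$, where $r_0>0$ depends only on $d,m,M$.

On $\RR^{1+d}$, consider the Euclidean norm $\|w\|=\min_vH(w,v)^{1/2}$ and the seminorm
\[
\nu(w)=\inf\Bigl\{\sum_j\frac{|y_j|}{|t_j|}\|w_j\|\ :\ w=\sum_jw_j,\ w_j=(t_j,y_j),\ t_j\ne0\Bigr\}.
\]
We claim that if $\nu(w)<\eps^2$, then there is $w'=(t',y')$ with
\begin{equation}\label{eq:near}
t'\ne0,\qquad|y'|\le2\eps|t'|,\qquad\|w-w'\|\le2\eps .
\end{equation}
Take a decomposition with sum less than $\eps^2$, and discard the terms with $|y_j|>\eps|t_j|$. Their norms add up to at most $\eps$. If no term is left, a small multiple of $(1,0)$ serves as $w'$. Otherwise, let $w''=(t'',y'')$ be the sum of the remaining terms. Let $\tau$ be the maximum of $|t_j|/\|w_j\|$ among them, attained at $w_k$. Then $|y''|\le\tau\eps^2$. For one choice of sign, $w'=w''\pm\eps w_k/\|w_k\|$ has $|t'|\ge\eps\tau$, while $|y'|\le2\tau\eps^2$. This proves \eqref{eq:near}.

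Let $u=(w,v)$ with $H(u)=1$, and let $\eps\le r_0/2$. If $\nu(w)<\eps^2$, then \eqref{eq:near} provides $u'\in\Gamma$ with $H(u-u')\le4\eps^2$. Since $|Q_0|\le KH$, we can fix $\eps$, depending only on $d,m,M$, such that this implies $Q_0(u)\ge\frac12$. For all other $u$ with $H(u)=1$ we have $Q_0(u)\ge-K$ and $\nu(w)\ge\eps^2$. Hence $Q_0+K\nu^2\ge\frac12H$ on $U$. By John's theorem, there are linear forms $\lambda_0,\dots,\lambda_d$ on $\RR^{1+d}$ with $|\lambda_i|\le\nu$ and $\nu^2\le K\sum_i\lambda_i^2$. Thus, by \eqref{eq:quad},
\begin{equation}\label{eq:penalty}
Q_0+K\sum_i\lambda_i^2-\tfrac12H\succeq0 .
\end{equation}
The definition of $\nu$ gives $|t\lambda_i(w)|\le|y|\,\|w\|$. By Lemma \ref{lem:factor}, $t\lambda_i=\sum_{j=1}^dy_j\ell_{ij}$ with linear forms $|\ell_{ij}(w)|\le K\|w\|$. At $t=1$, both $d\sum_jx_j^2\ell_{ij}^2-\lambda_i^2$ and $KH-\ell_{ij}^2$ are $\succeq0$. Therefore $K|x|^2H-\lambda_i^2\succeq0$. Combining this with \eqref{eq:freeze} and \eqref{eq:penalty} proves the lemma.
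\end{proof}

We now average Lemma \ref{lem:local} over the base point in such a way that $H$ cancels. Write $\hat f(\xi)=\int f(x)e^{-\ii\xi\cdot x}dx$. A bounded continuous function $S$ on $\RR^d$ with Hermitian $m\times m$ values is called $R$-positive if
\[
\int\hat f(\xi)^*S(\xi)\hat f(\xi)\,d\xi\ge0\qquad\text{for all }f\in C_c^\infty(B_R,\CC^m).
\]
This property is preserved by translations of $S$ and by congruence with constant matrices. Fix a real even function $k$ with $\int k^2=1$ which is the Fourier transform of a function in $C_c^\infty(B_1)$.

\begin{proposition}\label{prop:fp}
There is $R_0$, depending only on $d$ and $m$, such that every admissible $T$ and every $R_0$-positive $S$ satisfy
\[
\int k(x)^2\tr\Bigl[\bigl(T(x)+K_2\diag(\jp x^2,1,\dots,1)\bigr)S(x)\Bigr]dx\ge0,
\]
where the constant $K_2$ depends only on $d$ and $m$.
\end{proposition}

\begin{proof}
Let $F$ be the polynomial of $T$, and take $H$ from Lemma \ref{lem:compare}. For $\eta\in\RR^d$, put $H_\eta=H+\jp\eta^2N_2^2$. The inequality $\jp{a+b}^2\le2\jp a^2\jp b^2$ shows that $H_\eta\le5F$ for $|x-\eta|\le1$, and that $F\le K\jp{x-\eta}^2H_\eta$ everywhere. After a translation in $x$, Lemma \ref{lem:local} gives
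\[
\Sigma_\eta:=5F-\bigl(\tfrac14-K_1|x-\eta|^2\bigr)\bigl(H+\jp\eta^2N_2^2\bigr)\succeq0,
\]
with $K_1$ depending only on $d$ and $m$. Let $k_\kappa(z)=\kappa^{d/2}k(\kappa z)$, and choose $\kappa$ such that $K_1\int|z|^2k_\kappa(z)^2dz=\frac14$. Substituting $\eta=x-z$ and using that $k_\kappa$ is even, we find
\begin{equation}\label{eq:average}
\int k_\kappa(x-\eta)^2\,\Sigma_\eta(x,v)\,d\eta=5F(x,v)+5K_2\bigl(\jp x^2+|v|^2\bigr),
\end{equation}
where $5K_2=\int(K_1|z|^2-\frac14)|z|^2k_\kappa(z)^2dz$.

Put $R_0=\kappa+1$. For every polynomial vector $g$, the function $x\mapsto k(x)k_\kappa(x-\eta)g(x)$ is the Fourier transform of an element of $C_c^\infty(B_{R_0},\CC^m)$. So the matrix $T_\eta$ of $\Sigma_\eta$ satisfies
\[
\int k(x)^2k_\kappa(x-\eta)^2\tr[T_\eta(x)S(x)]\,dx\ge0 .
\]
As $T_\eta(x)$ is a polynomial in $(x,\eta)$, we may integrate over $\eta$ and apply Fubini's theorem. The assertion follows from \eqref{eq:average}.
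\end{proof}

For a finitely supported $A:\RR^d\to\RR^{m\times m}$, we write
\[
\hat A(\xi)=\sum_hA(h)e^{-\ii\xi\cdot h},\qquad [A,C]=\sum_{h,i,j}A_{ij}(h)C_{ij}(h).
\]

\begin{proof}[Proof of Theorem \ref{thm:cov}]
Rescale to $R=R_0$, and let $e(h)=\sigma_1^2|h|^4+\sigma_2^2|h|^2$. Positive definite functions with a given value at $0$ form a compact set under pointwise convergence. It therefore suffices to find $C'$ with $|C'_{ij}-C_{ij}|\le Ke$ on an arbitrary finite symmetric set $\Lambda\subset B_{2R}$ containing $0$. For the same reason, the convex cone of restrictions of positive definite functions to $\Lambda$ is closed.

By the separation theorem, we have to show that
\begin{equation}\label{eq:dual}
[A,C]\ge-K(\sigma_1^2a_4+\sigma_2^2a_2),\qquad a_n:=\sum_{h,i,j}|A_{ij}(h)|\,|h|^n,
\end{equation}
whenever $A$ is supported by $\Lambda$, satisfies $A(-h)=A(h)^\top$, and has $[A,C']\ge0$ for all positive definite $C'$ on $\RR^d$. The choice $C'_{ij}(h)=\operatorname{Re}(\bar c_ic_je^{-\ii\xi\cdot h})$, $c\in\CC^m$, shows that $\hat A(\xi)$ is positive semi-definite for all $\xi$. If $A$ is supported by $\{0\}$, then \eqref{eq:dual} is obvious. So assume $a_2,a_4>0$.

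The group generated by $\Lambda$ is isomorphic to some $\ZZ^q$. Let $\Phi$ be a cube in it, and put $\varphi(h)=|\Phi\cap(\Phi+h)|/|\Phi|$. Extend $C$ by zero, and let $S=\widehat{\varphi C}$. For $f\in C_c^\infty(B_R,\CC^m)$,
\[
\int\hat f^*S\hat f\,d\xi=\frac{(2\pi)^d}{|\Phi|}\int\sum_{g,g'\in\Phi}f(y+g)^*C(g-g')f(y+g')\,dy\ge0,
\]
so $S$ is $R_0$-positive.

Put $n_{11}=4$, $n_{1j}=n_{j1}=3$ and $n_{ij}=2$ for $i,j\ge2$. Let $E_n$ be the Taylor polynomial of degree $n-1$ of the exponential function. For $\zeta\in\RR^d$, define the Hermitian matrix polynomial
\[
P^\zeta_{ij}(x)=\sum_hA_{ij}(h)e^{-\ii\zeta\cdot h}E_{n_{ij}}(-\ii x\cdot h),
\]
and let $J=\diag(a_4^{-1/2},a_2^{-1/2},\dots,a_2^{-1/2})$. We have $|e^{\ii s}-E_n(\ii s)|\le|s|^n$ for real $s$, and $a_3^2\le a_2a_4$. Hence,
\[
\left|\binom1v^{\!*}J\bigl(\hat A(\zeta+x)-P^\zeta(x)\bigr)J\binom1v\right|\le|x|^4+2|x|^3|v|+|x|^2|v|^2\le2\Omega(x,v).
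\]
Thus $JP^\zeta J+3D$ is admissible. Apply Proposition \ref{prop:fp} to this matrix and to $J^{-1}S(\zeta+\cdot)J^{-1}$. The resulting expression is a non-negative trigonometric polynomial in $\zeta$. Its constant term is non-negative as well, which gives
\[
\sum_{h,i,j}\varphi(h)A_{ij}(h)C_{ij}(h)\int k(x)^2E_{n_{ij}}(-\ii x\cdot h)e^{\ii x\cdot h}dx\ \ge\ -K(\sigma_1^2a_4+\sigma_2^2a_2).
\]
The integral differs from $1$ by at most $K|h|^{n_{ij}}$. Moreover, $|C_{ij}(h)|^2\le C_{ii}(0)C_{jj}(0)$ implies $|C_{ij}(h)|\,|h|^{n_{ij}}\le e(h)$. Hence \eqref{eq:dual} holds with $\varphi C$ in place of $C$. As the cube grows, $\varphi\to1$ on $\Lambda$, and \eqref{eq:dual} follows.
\end{proof}

\section{Optimality of the error bound}\label{sec:optimal}

Non-negative polynomials that are not sums of squares are the classical source of non-extendable positive definite functions \cite{rudin63}, and a local obstruction of this kind also gives the lower bound in \cite{zg}. We first encode such a polynomial in the derivatives of a locally valid covariance function. The construction adds a polynomial to a Mat\'ern covariance, in the spirit of the locally polynomial models in \cite{gss}.

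\begin{lemma}\label{lem:germ}
Let $T$ be an even real symmetric matrix polynomial on $\RR^d$ of degree at most $2n$ which is not a sum of terms $gg^\top$ with real polynomial vectors $g$. Then there are $\delta>0$ and an even function $C$ of class $C^{2n}$ with real symmetric values such that $C$ is positive definite on $B_\delta$ and $\tr[T(-\ii\partial)C](0)<0$.
\end{lemma}

\begin{proof}
The cone of sums of squares of degree at most $2n$ is closed. Writing $T=\sum T_\alpha x^\alpha$, we thus find real symmetric matrices $M_\alpha$, $|\alpha|\le2n$, such that $\sum\tr(T_\alpha M_\alpha)<0$ and the block matrix $(M_{\alpha+\beta})_{|\alpha|,|\beta|\le n}$ is positive semi-definite. Averaging with $(-1)^{|\alpha|}M_\alpha$, we may assume that $M_\alpha=0$ for odd $|\alpha|$. After adding a small multiple of the standard Gaussian moments times the identity matrix $I$, the block matrix is positive definite. Let $s=n+(d+1)/2$ and
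\[
C(h)=I\int\cos(\xi\cdot h)\jp\xi^{-2s}d\xi+\Pi(h).
\]
The integral is of class $C^{2n}$, and we choose the even real symmetric matrix polynomial $\Pi$ such that $(-\ii\partial)^\alpha C(0)=M_\alpha$ for $|\alpha|\le2n$.

For a compactly supported vector-valued distribution $a$, write $\Pi(a,a)$ for the pairing of $\Pi(x-y)$ with $a^*(x)$ and $a(y)$. Let $\|a\|^2=\int|\hat a|^2\jp\xi^{-2s}d\xi$ be the squared norm of the Sobolev space $H^{-s}$. Suppose that $C$ is positive definite on no ball. Then there are finitely supported vector measures $a_j$ on $B_{1/j}$ with $\|a_j\|=1$ and $1+\Pi(a_j,a_j)<0$. A subsequence converges weakly in $H^{-s}$ to some $a$ with $\|a\|\le1$ and support in $\{0\}$. So $\hat a(\xi)=\sum b_\alpha\xi^\alpha$ is a polynomial, of degree at most $n$ since $\|a\|<\infty$. Along the subsequence, all moments of $a_j$ converge to those of $a$. Therefore,
\[
0\ge1+\Pi(a,a)=1-\|a\|^2+\sum_{\alpha,\beta}b_\alpha^*M_{\alpha+\beta}b_\beta .
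\]
The right-hand side is positive both for $a=0$ and for $a\ne0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $m\ge2$, or let $d\ge4$ and $m=1$. There is $c>0$ such that for all $0<r\le R$ there exists a bounded continuous $\gamma:B_{2R}\to\RR^{m\times m}$, conditionally negative definite on $B_R$ and with $\gamma_{ii}(0)=0$, for which
\[
\|\gamma'-\gamma\|_r\ge c\left(\frac rR\right)^2\|\gamma\|_r>0
\]
for every pseudo-variogram $\gamma'$ on $\RR^d$. For $m=1$ and $d\in\{2,3\}$, the same holds with the exponent $4$ in place of $2$.
\end{theorem}

\begin{proof}
We may take $r=1$. It suffices to treat large $R$, because an example for one radius restricts to all smaller radii. Examples are carried to higher dimensions by ignoring the additional coordinates, and to more components by repeating the last one.

Let $d=m=2$ and
\[
T(x)=\begin{pmatrix}4x_1^2+(x_1^2-x_2^2)^2&x_1^2+x_2^2\\x_1^2+x_2^2&1+x_2^2\end{pmatrix}.
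\]
Since $\det T(x)=4x_1^2+x_2^2(x_1^2-x_2^2)^2$, this matrix is positive semi-definite. Suppose that $T=\sum_j(p_j,q_j)^\top(p_j,q_j)$. The diagonal entries force $q_j\in\operatorname{span}\{1,x_2\}$ and $p_j\in\operatorname{span}\{x_1,x_1^2-x_2^2\}$. The quadratic part of $\sum_jp_jq_j$ then lies in $\operatorname{span}\{x_1x_2,x_1^2-x_2^2\}$, which does not contain $x_1^2+x_2^2$. So Lemma \ref{lem:germ} applies and provides $C$ and $\delta$.

Put $\eps=\delta/R$ and $J=\diag(\eps^{-1},1)$. The function $C^\eps(h)=JC(\eps h)J$ is the covariance function of a Gaussian field $(X,Y)$ on $B_R$. Let $\gamma$ be the pseudo-variogram and $C^Z$ the covariance function of $Z=(X,X+Y)$. Then $\gamma$ is bounded, continuous and conditionally negative definite on $B_R$. As $C_{11}$ is even and twice continuously differentiable, $\|\gamma\|_1=O(1)$ as $\eps\to0$.

Let $s=s(\xi)$ have the components $6\sin(\xi_i/6)$, and define $A$ by
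\[
\hat A(\xi)=\eps^2J^{-1}T(s/\eps)J^{-1}=\begin{pmatrix}4\eps^2s_1^2+(s_1^2-s_2^2)^2&\eps|s|^2\\\eps|s|^2&\eps^2+s_2^2\end{pmatrix}.
\]
The function $A$ is real, even and symmetric, it is supported by the points of $\frac16\ZZ^d$ with $|h|\le1$, and its entries are $O(1)$. Since central difference quotients converge to derivatives,
\begin{equation}\label{eq:test}
[A,C^\eps]=\eps^2\bigl(\tr[T(-\ii\partial)C](0)+o(1)\bigr)\le-c\eps^2
\end{equation}
for small $\eps$. Let $L$ be the matrix of the map $(z_1,z_2)\mapsto(z_1,z_2-z_1)$, and put $\tilde A=L^\top AL$. The first column of $\hat A(0)$ vanishes, so the symmetric matrix $\sum_h\tilde A(h)$ annihilates $\one$. From $\gamma_{ij}(h)=\frac12(C^Z_{ii}(0)+C^Z_{jj}(0))-C^Z_{ij}(h)$ we obtain
\[
[\tilde A,\gamma]=-[\tilde A,C^Z]=-[A,C^\eps]\ge c\eps^2 .
\]

Now let $\gamma'$ be a pseudo-variogram on $\RR^d$. The function $(e^{-t\gamma'_{ij}})_{i,j}$ is positive definite for $t>0$ \cite[Corollary 3.4]{ds}. Its restriction to $\frac16\ZZ^d$ is thus the Fourier transform of a positive semi-definite matrix-valued measure. As $L^\top\hat AL$ is positive semi-definite, $[\tilde A,(e^{-t\gamma'_{ij}})_{i,j}]\ge0$. This expression vanishes at $t=0$, and differentiation at that point gives $[\tilde A,\gamma']\le0$. Hence,
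\[
\|\gamma'-\gamma\|_1\sum_{h,i,j}|\tilde A_{ij}(h)|\ge c\eps^2,
\]
which proves the assertion for $m\ge2$.

For $m=1$ we argue in the same way, with $J=\eps^{-1}$, $L=1$ and $\hat A=\eps^4T(s/\eps)$. In dimension four, take
\[
T(x)=x_4^4+x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2-4x_1x_2x_3x_4 .
\]
In dimension two, take the dehomogenized Motzkin form $T(x)=x_1^2+x_1^4+x_2^6-3x_1^2x_2^2$. Both polynomials are even and non-negative, vanish at $0$, and are not sums of squares \cite{cl}. The entries of $A$ are $O(1)$ in the first case and $O(\eps^{-2})$ in the second, which gives the exponents $2$ and $4$, respectively.
\end{proof}

\begin{remark}\label{rem:choi}
The second-order term in Theorem \ref{thm:cov} cannot be replaced by one of fourth order. Choi \cite{choi} gave a real symmetric $3\times3$ matrix $T$ of quadratic forms on $\RR^3$ which is positive semi-definite but not a sum of squares. With $J=I$ and $\hat A=T(s)$, inequality \eqref{eq:test} holds again, whereas $[A,C']\ge0$ for all positive definite $C'$ on $\RR^3$. So $h\mapsto C(\delta h/R)$, whose variances do not depend on $R$, has distance at least $cR^{-2}$ from all covariance functions with respect to $\|\cdot\|_1$, for large $R$.
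\end{remark}

Theorems \ref{thm:main} and \ref{thm:lower} determine the worst-case relative error up to constant factors for all $d,m\ge2$, and for univariate variograms in dimension $d\ge4$. For univariate variograms in dimensions two and three, they only place the optimal exponent between $2$ and $4$, and we leave its value open.

\end{document}
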